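# Learning Monotone Functions from Mismatched Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns, Li and Valiant showed that monotone Boolean functions of $n$ variables are weakly learnable from two oracles, one uniform on the positive examples and one uniform on the negative examples. We ask what happens when the oracles sample slightly different populations. We take these to be the product distributions of biases $\frac12\mp\frac K{2n}$, so that the population behind the negative oracle has $K$ more ones on average. Let $c$ and $C$ be suitable absolute constants. For $K\le c\log n$, weak learning remains possible in polynomial time. For $C\log n\le K\le cn$, its statistical query complexity is $(n/K)^{\Theta(K)}$. If moreover $K=\omega(\log n)$, no algorithm of any kind succeeds with polynomially many examples.

The same construction determines the statistical query complexity of the original uniform problem. Advantage $\gamma$ costs $n^{\Theta(\gamma\sqrt n)}$ for $C\log n/\sqrt n\le\gamma\le c$. Classifying groups of $l$ examples costs $n^{\Theta(\sqrt{n/l})}$ for $C\le l\le cn/\log^2n$. For errors between $C/\sqrt n$ and $c$, the Bshouty–Tamon algorithm is optimal among statistical query algorithms, up to a constant factor in the exponent.

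**Key words:** Weak Learning, Group Learning, Monotone Functions, Statistical Queries.

## 1 Introduction

In the model of Kearns, Li and Valiant [KLV94], positive and negative examples come from separate oracles. For distribution-free learning this is equivalent to having one source of labeled examples [HKLW91]. For distribution-specific learning it brings an assumption into view, namely that both oracles filter the same population. When cases and controls are collected separately, this may hold only approximately. We ask how accurately it must hold for monotone functions to remain weakly learnable, as they are under uniform oracles [KLV94, Theorem 15].

We measure the mismatch by the difference $K$ in the expected number of ones between two product populations. These are within variation distance $O(K/\sqrt n)$ of each other, so one might expect trouble to begin near $K=\sqrt n$. It begins at $K=\Theta(\log n)$.

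Our results are of four kinds: a construction, lower bounds, algorithms, and consequences for oracles that match exactly. Below, $c$ and $C$ stand for a small and a large absolute constant.

In Section 3 we construct a random monotone function whose mean is exactly a logistic function of the number of ones. This is the profile that cancels the mismatch. We then alter the function on an antichain, so that it stays monotone while its low-degree statistics reveal almost nothing beyond this profile.

Section 4 contains the lower bounds, for $C\log n\le K\le cn$. Every algorithm needs $2^{\Omega(K)}$ examples to gain more than an advantage of $2^{-\Omega(K)}$. Statistical query algorithms need complexity $(n/K)^{\Omega(K)}$ to learn weakly. In Section 5 we give a matching algorithm, and we show that polynomial time suffices for $K\le c\log n$. Thus a constant factor in $K$ moves the statistical query complexity from polynomial to $n^{\Theta(\log n)}$.

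Section 6 returns to the uniform distribution. Here O'Donnell and Wimmer [OW13] obtain advantage $\Omega(\log n/\sqrt n)$ in polynomial time. Blum, Burch and Langford [BBL98] bound the advantage obtainable from $s$ examples by $O(\log(sn)/\sqrt n)$. This leaves room for the constant to improve without limit as the polynomial grows. We show that for statistical query algorithms it does not: advantage $C\log n/\sqrt n$ already costs $n^{\Omega(\log n)}$. We also determine, up to constant factors in the exponent, the statistical query cost of larger advantages, of small errors, and of the group learning introduced in [KLV94]. The strongest earlier bounds that we know [BBL98, BCOST15] apply to all algorithms, even with membership queries, but their exponents are smaller by a factor of order $\log n$.

## 2 Definitions and Notation

### 2.1 The learning model

**Conventions.** Let $X=\{0,1\}^n$, with $n$ sufficiently large. We identify $x\in X$ with its set of ones, so that $|x|$ is its weight. The product distribution of bias $r$ is $\mu_r$, and $\mu=\mu_{1/2}$. For a distribution $D$ we write $D(h)$ for the expectation of $h$. Targets are arbitrary nonconstant monotone functions $f:X\to\{0,1\}$. Resources are measured in terms of $n$, with no allowance for the size of $f$.

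**Mismatched oracles.** For $0\le K\le n/2$ put
$$p=\frac12-\frac K{2n},\qquad q=\frac12+\frac K{2n}.$$
Under *mismatch $K$*, the oracle POS samples $D^+$, which is $\mu_p$ conditioned on $f=1$. The oracle NEG samples $D^-$, which is $\mu_q$ conditioned on $f=0$. The learner knows $K$. Oracles with mismatch 0 are *matched*.

**Weak learning.** A hypothesis is a function $h:X\to[0,1]$, read as the probability of answering "positive". Its errors are $e^+=1-D^+(h)$ and $e^-=D^-(h)$, and its *advantage* is
$$\mathrm{adv}(h)=D^+(h)-D^-(h).$$
A weak learner must reach advantage $1/\mathrm{poly}(n)$. All learners must succeed with probability at least $2/3$ on every target.

In [KLV94] each error is separately required to be below $1/2$. This is equivalent. If $\mathrm{adv}(h)\ge\gamma$ and $t\in[0,1]$ is within $\gamma/4$ of $(D^+(h)+D^-(h))/2$, then both errors of $(1+h-t)/2$ are at most $1/2-\gamma/8$.

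**Group learning.** A group learner with group size $l$ must output $G:X^l\to[0,1]$ with $(D^+)^l(G)\ge9/10$ and $(D^-)^l(G)\le1/10$.

**Statistical queries.** A statistical query (SQ) [K98] consists of a function $h:X\to[-1,1]$, a sign and a tolerance $\tau$. Any number within $\tau$ of $D^\pm(h)$ is a legal answer. An SQ algorithm has *complexity* $T$ if it makes at most $T$ queries, each of tolerance at least $1/T$. It must succeed for all legal answers. Our lower bounds place no restriction on its computation or its hypothesis. Our algorithms run in time polynomial in the stated complexity, and can be simulated from examples.

### 2.2 Facts about slices and influences

The *slice* $X_w$ is the set of points of weight $w$. Inner products and norms on a slice refer to its uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$. For a permutation $\pi$ of the variables we write $F^\pi(x)=F(\pi x)$.

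**Fact S1** (see [F16]). The real functions on $X_w$ form an orthogonal sum of spaces $H_j$, $0\le j\le\min(w,n-w)$. These are inequivalent, absolutely irreducible representations of the symmetric group, of dimensions $\binom nj-\binom n{j-1}$. The space $H_{\le d}=H_0+\dots+H_d$ consists of the polynomials of degree at most $d$, and $H_j$ contains $\prod_{i\le j}(x_{2i-1}-x_{2i})$. For $w<n$, the walk that turns on a random zero and then turns off a random one has eigenvalue
$$1-\frac{j(n+1-j)}{(w+1)(n-w)}$$
on $H_j$.

We write $F^{=j}$, $F^{\le d}$ and $F^{>d}$ for the corresponding projections. For uniformly random $\pi$, Schur's orthogonality relations give
$$\mathbf E_\pi\langle h,F^\pi\rangle^2=\sum_j\frac{\|h^{=j}\|^2\,\|F^{=j}\|^2}{\dim H_j}.\tag1$$

**Fact S2** (hypercontractivity; [LY98], see also [OW13]). There is an absolute constant $B\ge1$ such that $\|\varphi\|_4\le B^d\|\varphi\|$ whenever $n/4\le w\le3n/4$ and $\varphi\in H_{\le d}$.

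**Fact KKL** [KKL88, T94]. There is an absolute constant $\kappa>0$ such that, for every monotone Boolean $f$ and every $r\in[1/4,3/4]$,
$$\max_i\ \mathrm{Cov}_{\mu_r}(f,x_i)\ge\kappa\,\mu_r(f)(1-\mu_r(f))\,\frac{\ln n}n.$$

## 3 Tools for Constructing Monotone Functions

Fix $0<K\le n/2$. Let $\sigma(t)=1/(1+e^{-t})$, and put
$$\theta=2\ln(q/p),\qquad g(x)=\sigma\big(\theta(|x|-n/2)\big).$$
Then $4K/n\le\theta\le5K/n$ and $g=\mu_q/(\mu_p+\mu_q)$. Hence
$$\mu_p(x)g(x)=\mu_q(x)(1-g(x))\quad\text{for all }x.\tag2$$
If each label were an independent coin of bias $g(x)$, the two oracles would therefore have the same distribution. The total mass $z$ of either side of (2) satisfies, by Cauchy–Schwarz,
$$z\ge\tfrac12\Big(\sum_x\sqrt{\mu_p(x)\mu_q(x)}\Big)^2=\tfrac12\big(1-K^2/n^2\big)^n\ge\tfrac12e^{-2K^2/n}.\tag3$$
In this section we imitate such coins by a monotone function.

### 3.1 A race between terms and clauses

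Random monotone DNF formulae [T96, BBL98] have nearly independent values at distant points. Their mean is not logistic, however, and an inverse polynomial discrepancy in (2) would be enough for a weak learner. We obtain the exact profile by letting random terms compete with random clauses. That a race of exponential clocks has logistic odds is classical.

Put $\beta=\theta/3$, so that $\beta\le5/6$. For each $S\subseteq\{1,\dots,n\}$ let $U_S$ and $V_S$ be exponential random variables of rate $(e^\beta-1)^{|S|}$, all independent. Define
$$U(x)=\min_{S\subseteq x}U_S,\qquad V(x)=\min_{S\cap x=\emptyset}V_S,\qquad L(x)=\ln\frac{V(x)}{U(x)}+\beta\Big(|x|-\frac n2\Big).$$
Let $f_0$ be the indicator of $L>0$, and let $R=\{x:|L(x)|<\beta/2\}$.

**Lemma 1**

(a) *Every Boolean function that agrees with $f_0$ outside $R$ is monotone.*

(b) *$\Pr(L(x)>t)=\sigma(\theta(|x|-n/2)-t)$. In particular, $\mathbf Ef_0(x)=g(x)$.*

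(c) *For any points $x^1,\dots,x^m$, the joint law of the values $L(x^i)$ is within variation distance $4\sum_{i\ne j}e^{-\beta|x^i\setminus x^j|}$ of the product of its marginals. The sum is over ordered pairs.*

**Proof:** (a) The function $U$ is nonincreasing and $V$ is nondecreasing. So $x\subsetneq y$ implies $L(y)\ge L(x)+\beta$. If $f(x)=1$ then $L(x)>-\beta/2$. Hence $L(y)>\beta/2$ and $f(y)=1$.

(b) By the binomial theorem, $U(x)$ and $V(x)$ are independent exponentials of rates $e^{\beta|x|}$ and $e^{\beta(n-|x|)}$. Thus $\Pr(U(x)<e^sV(x))=\sigma(2\beta(|x|-n/2)+s)$. Take $s=\beta(|x|-n/2)-t$.

(c) Call $S\subseteq x^i$ *shared* if $S\subseteq x^j$ for some $j\ne i$. Define $U'(x^i)$ like $U(x^i)$, but give each shared set a fresh clock, used for this $i$ only. The values $U'(x^i)$ are independent and have the correct marginals.

Moreover, $U'(x^i)=U(x^i)$ unless one of these two minima is attained at a shared set. A clock wins with probability proportional to its rate, so this event has probability at most
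$$2\sum_{j\ne i}\frac{e^{\beta|x^i\cap x^j|}}{e^{\beta|x^i|}}=2\sum_{j\ne i}e^{-\beta|x^i\setminus x^j|}.$$
Treat $V$ in the same way, and sum over $i$. □

If $x$ and $y$ are drawn independently from product distributions with biases in $[1/4,3/4]$, then
$$\mathbf Ee^{-\beta|x\setminus y|}\le\Big(1-\frac{1-e^{-\beta}}{16}\Big)^n\le e^{-K/24}.\tag4$$

The next lemma turns near independence into a bound on low-degree components.

**Lemma 2** *Let $n/4\le w\le3n/4$ and let $\psi:\mathbb R\to[0,1]$ be measurable. On $X_w$ put $F(x)=\psi(L(x))-\mathbf E\psi(L(x))$. Then*
$$\mathbf E\|F^{\le d}\|^2\le32\cdot4^de^{-K/800}.$$

**Proof:** For a set $J$ of variables, let $A_J$ average a function over all permutations of $J$. This is an orthogonal projection. Let $A$ be the mean of $A_J$ over uniformly random $J$.

The operator $A$ commutes with permutations, so it acts as a scalar on each $H_j$. With probability $4^{-j}$ the set $J$ misses the first $2j$ variables, and then $A_J$ fixes the product named in Fact S1. The scalar is therefore at least $4^{-j}$, and
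$$\|F^{\le d}\|^2\le4^d\langle F,AF\rangle=4^d\,\mathbf E_{x,y}F(x)F(y).$$
Here $x$ is uniform in $X_w$, and $y$ is obtained from $x$ by randomly permuting a random set $J$. We have $|x\setminus y|=|y\setminus x|$. By Lemma 1(c), the expectation of $F(x)F(y)$ over the clocks is at most $8e^{-\beta|x\setminus y|}$.

By Hoeffding's bound, each of $|J\cap x|$ and $|J\setminus x|$ is below $n/10$ with probability at most $e^{-n/800}$. If neither is, then $|x\setminus y|$ is hypergeometric with mean at least $n/20$. It is then below $n/40$ with probability at most $e^{-n/800}$. Hence
$$\mathbf Ee^{-\beta|x\setminus y|}\le e^{-\beta n/40}+3e^{-n/800}\le4e^{-K/800}.\qquad\square$$

### 3.2 Removing the low-degree components

When $K=O(\log n)$, the bound of Lemma 2 is only inverse polynomial, and a learner might detect what remains. We now use our freedom on $R$ to cancel it.

Duality and hypercontractivity were used in [DFTWW15] to study when monotone functions are close to functions with no low-degree part. There the corrected function need not be monotone, and the resulting lower bounds concern agnostic learning. Here the correction is confined to $R$, so monotonicity is preserved.

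**Theorem 3** *There are absolute constants $b,C_1>0$ such that the following holds for $C_1\ln n\le K\le n/2$. With probability at least $1-1/n$ over the clocks, there is a monotone Boolean function $f$ that agrees with $f_0$ outside $R$, has $|\mu(f)-1/2|\le e^{-bn}$, and satisfies*
$$\mathbf E_\pi\Big[\mu\big(h\cdot(f^\pi-g)\big)^2\Big]\le(n/K)^{-bK}\mu(h^2)\quad\text{for all }h:X\to\mathbb R.\tag5$$

**Proof:** Let $\alpha\le1/10$ be a small positive constant, and put $d=\lfloor\alpha K\rfloor$ and $\eta=e^{-K/3200}$. Call $X_w$ *central* if $|w-n/2|\le\alpha n$.

On a central slice, the probability $\rho=\Pr(x\in R)$ does not depend on $x$. Lemma 1(b) and the inequality $\sigma'(t)\ge e^{-|t|}/4$ give $\rho\ge e^{-5\alpha K}/(6n)$. By taking $\alpha$ small and then $C_1$ large, we can ensure that
$$64(n+1)16^de^{-K/1600}\le\frac1n\qquad\text{and}\qquad3\eta B^{2d}\le(\rho/2)^{3/2}.\tag6$$

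*Step 1: a starting point.* On a central slice let $s=\Pr(L(x)>0\mid x\in R)$. We have $|(\ln\sigma')'|\le1$ and $e^{\beta/2}\le2$, so $s\in[1/3,2/3]$. Let $f_*$ equal $s$ on $R$ and $f_0$ elsewhere. Then $\mathbf Ef_*(x)=g(x)$.

Apply Lemma 2 with degree $2d$ to $f_*$ and to $1_R$. By Markov's inequality and (6), with probability at least $1-1/n$ every central slice satisfies
$$\|(f_*-g)^{\le2d}\|\le\eta\qquad\text{and}\qquad\|(1_R-\rho)^{\le2d}\|\le\eta.\tag7$$
Fix such an outcome, and consider one central slice.

*Step 2: no low-degree polynomial is small on $R$.* Let $\varphi\in H_{\le d}$ have norm 1. Since $\varphi^2\in H_{\le2d}$, Fact S2, (6) and (7) give
$$\langle1_R,\varphi^2\rangle\ge\rho-\eta\|\varphi\|_4^2\ge\rho/2.$$
By Hölder's inequality, $\langle1_R,\varphi^2\rangle\le\langle1_R,|\varphi|\rangle^{2/3}\|\varphi\|_4^{4/3}$. Therefore
$$\langle1_R,|\varphi|\rangle\ge(\rho/2)^{3/2}B^{-2d}\ge3\eta.\tag8$$

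*Step 3: exact cancellation.* Consider the projections $u^{\le d}$ of all functions $u$ that vanish outside $R$ and satisfy $|u|\le1/3$. They form a compact convex subset of $H_{\le d}$. Its support function at a unit vector $\varphi$ is $\frac13\langle1_R,|\varphi|\rangle$, which is at least $\eta$ by (8). The set therefore contains the ball of radius $\eta$ about 0. By (7), some such $u$ satisfies $(f_*+u-g)^{\le d}=0$.

*Step 4: rounding.* Consider the polytope of functions $F:X_w\to[0,1]$ that agree with $f_0$ outside $R$ and satisfy $(F-g)^{\le d}=0$. It contains $f_*+u$, so it has a vertex $F$. The polytope is cut from a cube by $\binom nd$ linear equations, so $F$ has at most $\binom nd$ fractional values.

Round these values to obtain $f$ on the slice. On slices that are not central, put $f=f_0$ and $F=g$. By Lemma 1(a), $f$ is monotone. The function $r=f-F$ is bounded by 1 in absolute value, and its support has $\mu$-measure at most
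$$2e^{-2\alpha^2n}+(n+1)\binom nd2^{-n}\le\tfrac14e^{-\alpha^2n}.$$
Put $b=\alpha^2$. Since $\mu(F)=\mu(g)=1/2$, the claim about $\mu(f)$ follows.

*Step 5: permuting the variables.* For $d<j\le n/2$ we have $\dim H_j\ge\binom nj/n\ge\binom nd/n$. On every slice, $F-g$ has norm at most 1 and no component of degree at most $d$. Apply (1) on each slice and Jensen's inequality across slices. This gives
$$\mathbf E_\pi\Big[\mu\big(h\cdot(F-g)^\pi\big)^2\Big]\le n\binom nd^{-1}\mu(h^2).$$
By Cauchy–Schwarz, $\mu(h\,r^\pi)^2\le\frac14e^{-bn}\mu(h^2)$. Since $g^\pi=g$, the left side of (5) is at most
$$\Big(2n\binom nd^{-1}+\tfrac12e^{-bn}\Big)\mu(h^2).$$
For $C_1$ large we have $\binom nd\ge(n/K)^{\alpha K/2}\ge4n(n/K)^{bK}$. Also $e^{-bn}\le(n/K)^{-bK}$. This proves (5). □

## 4 Negative Results

### 4.1 A bound for all algorithms

The first bound needs only the uncorrected function $f_0$.

**Theorem 4** *Let the mismatch satisfy $0<K\le n/240$. Suppose that an algorithm calls each oracle at most $m$ times, where $m+2\le e^{K/120}/4$. Then for some monotone target its hypothesis satisfies*
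$$\mathbf E\,\mathrm{adv}(h)^2\le144e^{-K/120}.$$
*In particular, if also $K=\omega(\log n)$, weak learning from polynomially many examples is impossible.*

**Proof:** Let $N=\lceil e^{K/60}\rceil$. Draw a pool of $N$ points from $\mu_p$ and a pool of $N$ points from $\mu_q$, and label both by $f_0$. Let $x_1,x_2,\dots$ be the positive points of the first pool, and $y_1,y_2,\dots$ the negative points of the second.

If either list has fewer than $m+2$ entries, put $Y=1$. Otherwise run the algorithm on the first $m$ entries of each list, and put
$$Y=\big(h(x_{m+1})-h(y_{m+1})\big)\big(h(x_{m+2})-h(y_{m+2})\big).$$
Given a nonconstant $f_0$ and the labels, the two lists are independent samples from $D^+$ and $D^-$. Hence $\mathbf E[Y\mid f_0]\ge\mathbf E[\mathrm{adv}(h)^2\mid f_0]$. A constant $f_0$ gives $Y=1$. It therefore suffices to bound $\mathbf EY$.

Replace the labels by independent coins of bias $g$. By Lemma 1(c) and (4), this changes $\mathbf EY$ by at most $32N^2e^{-K/24}\le128e^{-K/120}$. By (2), both lists now sample the same distribution. So $Y$ has mean 0 given that they are long enough.

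The length of each list is binomial, with mean $Nz\ge e^{K/120}/2$ by (3). By Chebyshev's inequality, one of the lists is too short with probability at most $8/(Nz)\le16e^{-K/120}$. □

### 4.2 A larger bound for statistical queries

Let the pair of populations $(P,Q)$ be either $(\mu_p,\mu_q)$ or $(\mu,\mu)$. The second case will be used in Section 6. In both cases $z=P(g)=Q(1-g)$ is at least $\frac12e^{-2K^2/n}$. Define
$$\nu^+=Pg/z,\qquad\nu^-=Q(1-g)/z.$$
The *ideal run* of an SQ algorithm is the run in which each query is answered by its expectation under $\nu^+$ or $\nu^-$. It does not depend on the target. Answering in this way is the standard adversary strategy [K98, BFJKMR94].

**Lemma 5** *There are absolute constants $c_2,C_2>0$ such that the following holds for $C_2\ln n\le K\le c_2n$. Let $T=(n/K)^{bK/8}$, let $f$ be as in Theorem 3, and let the target be $f^\pi$ for random $\pi$. Then $T\ge n^2$. For every SQ algorithm of complexity at most $T$, with probability at least $0.99$ all answers in the ideal run are legal and, if the run outputs a hypothesis $h:X\to[0,1]$, then $|D^\pm(h)-\nu^\pm(h)|\le1/T$.*

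**Proof:** We take $C_2\ge C_1$ large enough that $T\ge n^2$. Fix the algorithm's coins, which fixes the ideal run.

For $|h|\le1$ put $\Delta(h)=P(h\cdot(f^\pi-g))$. We have $\mu((P/\mu)^2)\le(1+K^2/n^2)^n\le e^{K^2/n}$. Applying (5) to $hP/\mu$ and using Markov's inequality, we get
$$\Pr_\pi\Big(|\Delta(h)|>\frac z{4T}\Big)\le\frac{16T^2e^{K^2/n}}{z^2T^8}\le\frac{64e^{5K^2/n}}{T^6}\le\frac{64}{T^2}.$$
The last step holds for $c_2$ small. If both $|\Delta(h)|$ and $|\Delta(1)|$ are at most $z/(4T)$, then
$$|D^+(h)-\nu^+(h)|=\frac{|\Delta(h)-\nu^+(h)\Delta(1)|}{z+\Delta(1)}\le\frac1T.$$
The same argument applies to $Q$ and $D^-$.

We take a union bound over the queries, and over the output and the constant 1 for both signs. The failure probability is at most $64(T+4)/T^2\le0.01$. □

**Theorem 6** *Let the mismatch satisfy $C_2\ln n\le K\le c_2n$, and let $T=(n/K)^{bK/8}$. For every SQ algorithm of complexity at most $T$, there are a monotone target and legal answers for which its advantage is at most $2/T$ with probability at least $0.99$.*

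**Proof:** By (2), $\nu^+=\nu^-$. Give the ideal answer whenever it is legal, and the exact answer otherwise. Apply Lemma 5, and fix $\pi$ by averaging. □

Note that $T=n^{\Omega(\log n)}$ throughout this range, including at its lower end.

## 5 Weak Learning Algorithms for Mismatched Oracles

### 5.1 A polynomial-time algorithm for small mismatch

The algorithm of [KLV94] looks for one informative variable. With Fact KKL in its analysis, this strategy tolerates a mismatch within a constant factor of the limit in Theorem 6.

**Theorem 7** *If the mismatch is at most $(\kappa/4)\ln n$, then some variable has advantage at least $\kappa\ln n/(4n)$. Hence monotone functions are weakly learnable by a polynomial-time SQ algorithm.*

**Proof:** We have
$$\mathrm{adv}(x_i)=\frac{\mathrm{Cov}_{\mu_p}(f,x_i)}{\mu_p(f)}+\frac{\mathrm{Cov}_{\mu_q}(f,x_i)}{1-\mu_q(f)}-\frac Kn.$$
Both covariances are nonnegative. Since $\mu_p(f)\le\mu_q(f)$, one of $1-\mu_p(f)$ and $\mu_q(f)$ is at least $1/2$. By Fact KKL, one of the first two terms is at least $\kappa\ln n/(2n)$ for some $i$. The algorithm estimates all $n$ advantages and takes the largest. □

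### 5.2 An algorithm for larger mismatch

If the weight of an example does not distinguish the oracles, then the density of the target must rise slowly from one slice to the next. Slow growth forces low influence on a slice, a connection used in [OW13]. The low-degree method, applied to monotone functions in [BT96], then learns that slice.

Let $a_w$ be the fraction of $X_w$ on which $f=1$, and let $o_w=a_w/(1-a_w)$. Both are nondecreasing in $w$.

**Lemma 8** *There is an SQ procedure that, given $w$ and $k\ge1$, either reports failure or returns a function $h_w:X_w\to\{0,1\}$. A returned function errs on at most $1/50$ of the positive points and at most $1/50$ of the negative points of $X_w$. The procedure does not fail if*
$$D^+(X_w),\,D^-(X_w)\ge\frac1{2n}\qquad\text{and}\qquad o_{w+1}\le(1+k/n)\,o_w.$$
*Its complexity is polynomial in $n$ and $\sum_{j\le\lceil10^4k\rceil}\binom nj$, for any mismatch.*

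**Proof:** The procedure first estimates $D^\pm(X_w)$ to within $1/(8n)$, and fails if an estimate is below $1/(4n)$. It can then estimate expectations conditioned on $X_w$. These conditional distributions are uniform on the positive and on the negative points of the slice. The procedure tests every candidate before returning it. So we need only show that, under the stated conditions, some candidate has both errors at most $1/100$.

Put $v=a_w(1-a_w)>0$. Then
$$a_{w+1}-a_w=a_w(1-a_{w+1})\Big(\frac{o_{w+1}}{o_w}-1\Big)\le\frac{kv}n.$$
Let $x,y,x'$ be the three points in one step of the walk of Fact S1, with $x$ uniform in $X_w$. By monotonicity,
$$\Pr(f(x)=1,f(x')=0)\le\Pr(f(y)=1,f(x')=0)=a_{w+1}-a_w.$$
The eigenvalue on $H_j$ is at most $1-j/n$, so the left side is at least $\sum_j(j/n)\|f^{=j}\|^2$. With $d=\min(\lceil10^4k\rceil,w,n-w)$, we conclude that $\|f^{>d}\|^2\le10^{-4}v$.

Let $u=(f-a_w)/v$. Then $\|u\|^2=1/v$ and $\|u^{>d}\|\le\|u\|/100$. Moreover, $\langle u,\varphi\rangle$ is the difference between the two conditional expectations of $\varphi$.

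Let $N=\binom nd$. An orthonormal basis $\varphi_1,\dots,\varphi_N$ of $H_{\le d}$ can be computed from the Gram matrix of the monomials. By symmetry, $\sum_i\varphi_i(x)^2=N$ for every $x$. It follows that $\|u^{\le d}\|\le2\sqrt N$, and hence $1/v\le5N$. Queries of tolerance $1/\mathrm{poly}(n,N)$ give a function $\hat u$ with $\|\hat u-u^{\le d}\|\le1/100$. Thus $\|\hat u-u\|^2\le1/(2500v)$.

The two values of $u$ lie in $[-5N,5N]$ and differ by $1/v\ge4$. Some integer $t$ between them is at distance at least $1/(4v)$ from both. The rule $\hat u>t$ then errs on at most a fraction $16v^2/(2500v)\le v/100$ of the slice, so both its conditional errors are at most $1/100$. The procedure tries all integers $t\in[-5N,5N]$. □

**Theorem 9** *For mismatch $1\le K\le n/2$, an SQ algorithm of complexity $\mathrm{poly}(n)\,(n/K)^{O(K)}$ achieves advantage at least $n^{-4}/2$ on every monotone target.*

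**Proof:** The candidates are the indicators of the slices, their complements, and the functions $h_w$ of Lemma 8 extended by 0. Here $k$ is a large constant multiple of $K$. The algorithm estimates their advantages and selects the best. We show that one has advantage at least $n^{-4}$.

This is immediate unless $|D^+(X_i)-D^-(X_i)|<n^{-4}$ for all $i$. In that case choose $w$ with $D^+(X_w)\ge1/(n+1)$. Then $D^-(X_w)\ge1/(2n)$, and in particular $w<n$. Also
$$\frac{D^+(X_{w+1})}{D^+(X_w)}=\frac{n-w}{w+1}\cdot\frac pq\cdot\frac{a_{w+1}}{a_w}\ge\frac1{3n}.$$
So $D^+(X_i)/D^-(X_i)=1\pm O(n^{-2})$ for $i=w$ and $i=w+1$.

This ratio equals $e^{-\theta i}o_i$ times a factor independent of $i$. Therefore
$$o_{w+1}/o_w\le e^\theta(1+O(n^{-2}))\le1+O(K/n).$$
Lemma 8 returns $h_w$, whose advantage is at least $0.98D^+(X_w)-0.02D^-(X_w)\ge1/(2n)$. □

**Corollary 10** *For mismatch $C_2\ln n\le K\le c_2n$, the SQ complexity of weakly learning monotone functions is $(n/K)^{\Theta(K)}$.*

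## 6 Weak, Strong and Group Learning from Matched Oracles

From now on both oracles are uniform, and $K$ is only a parameter of the target. It is observed in [KLV94] that monotone functions permit a small advantage on single examples, or high accuracy on large groups. We determine what it costs an SQ algorithm to improve either. Hardness results for monotone functions with small circuits or formulae, a restriction that we do not impose, appear in [DLMSWW09, FLS11].

Here $\nu^+=2g\mu$ and $\nu^-=2(1-g)\mu$. Since $|2\sigma(t)-1|\le|t|/2$,
$$\mu\big((2g-1)^2\big)\le\frac{\theta^2n}{16}\le\frac{25K^2}{16n}.\tag9$$

**Theorem 11** *There are absolute constants $c,C>0$ such that the following hold for matched oracles.*

(a) *For $C\ln n/\sqrt n\le\gamma\le c$, the SQ complexity of achieving advantage $\gamma$ on all monotone targets is $n^{\Theta(\gamma\sqrt n)}$.*

(b) *For $C/\sqrt n\le\epsilon\le c$, the SQ complexity of achieving $e^+,e^-\le\epsilon$ on all monotone targets with $1/3\le\mu(f)\le2/3$ is $(\epsilon\sqrt n)^{\Theta(\sqrt n/\epsilon)}$.*

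**Proof:** *Lower bound in (a).* The variation distance between $\nu^+$ and $\nu^-$ is $\mu(|2g-1|)$, which is at most $5K/(4\sqrt n)$ by (9). Take $K=\gamma\sqrt n/2$ in Lemma 5. An algorithm of complexity at most $T=n^{\Omega(\gamma\sqrt n)}$ then has advantage at most $5\gamma/8+2/T<\gamma$ with probability at least $0.99$.

*Upper bound in (a).* Assume $\gamma\le1/1000$. If the laws of $|x|$ under $D^+$ and $D^-$ are at variation distance at least $2\gamma$, then estimating them gives a union of slices with advantage at least $3\gamma/2$.

Suppose instead that they are closer. Let $W=\{w:|w-n/2|\le\sqrt n\}$, $w_0=\min W$ and $w_1=\max W+1$. Each of the tails $|x|\le w_0$ and $|x|\ge w_1$ has $\mu$-measure at least $1/50$. As $\mu$ is a mixture of $D^+$ and $D^-$, each tail has measure at least $1/100$ under both.

The ratio $r_w=D^+(X_w)/D^-(X_w)$ is proportional to $o_w$, so it is nondecreasing. Comparing the measures of the tails gives
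$$1-200\gamma\le r_{w_0}\le r_{w_1}\le1+200\gamma.$$
This has two consequences. First, $D^\pm(X_w)\ge\mu(X_w)/2\ge1/(40\sqrt n)$ for all $w\in W$. Second, $o_{w+1}/o_w\le1+O(\gamma/\sqrt n)$ for at least half of the $w\in W$.

Run Lemma 8 for each $w\in W$, with $k$ a large constant multiple of $\gamma\sqrt n$. Use $h_w$ where it is returned, and 0 elsewhere. Each returned function contributes at least $0.9D^+(X_w)$ to the advantage, for a total of at least $1/50\ge3\gamma/2$.

The algorithm forms both hypotheses and compares their advantages to within $\gamma/4$.

*Lower bound in (b).* Let $\sqrt n\le K\le n/2$. The weights within $n/K$ of $n/2$ have total measure $\Omega(\sqrt n/K)$, and on them $\min(g,1-g)\ge\sigma(-5)$. So under $\nu^\pm$ the two errors of any hypothesis sum to at least
$$2\mu(\min(g,1-g))\ge a\sqrt n/K,$$
for an absolute constant $a\in(0,1]$. Take $K=a\sqrt n/(3\epsilon)$ in Lemma 5. An algorithm of complexity at most $T=(\epsilon\sqrt n)^{\Omega(\sqrt n/\epsilon)}$ then has $e^++e^-\ge3\epsilon-2/T>2\epsilon$ with probability at least $0.99$.

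*Upper bound in (b).* This is the algorithm of [BT96]. It reaches error $\epsilon/6$ under $\mu$, and hence $e^\pm\le\epsilon/2$, by estimating the Fourier coefficients of degree $O(\sqrt n/\epsilon)$. To run it with two oracles, try all values of the mixing weight $\mu(f)$ on a fine grid and test the resulting hypotheses. □

The hard targets have $\mu(f)=1/2\pm e^{-bn}$. A statistical query to a single source of uniform labeled examples can therefore be simulated by one query to each oracle, and the error under $\mu$ is $(e^++e^-)/2\pm e^{-bn}$. Both lower bounds thus hold in the usual uniform-distribution model as well. In particular, the bound $n^{O(\sqrt n)}$ of [BT96] for small constant error cannot be improved to $n^{o(\sqrt n)}$ by an SQ algorithm.

We turn to group learning. The equivalence in [KLV94, Theorem 22] converts advantage $\gamma$ into group size $O(1/\gamma^2)$, but converts group size $l$ only into advantage $\Omega(1/l)$. For SQ learning of monotone functions, the first of these relations is the tight one.

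**Theorem 12** *There are absolute constants $c,C>0$ such that, for matched oracles and $C\le l\le cn/\ln^2n$, the SQ complexity of group learning monotone functions with group size $l$ is $n^{\Theta(\sqrt{n/l})}$.*

**Proof:** For the upper bound, apply Theorem 11(a) with $\gamma$ a large constant multiple of $1/\sqrt l$. Classify a group by comparing the mean of $h$ on it with an estimate of $(D^+(h)+D^-(h))/2$.

For the lower bound take $K=\sqrt{n/l}/100$. For $c$ small, Lemma 5 applies and $K\ge72\ln n$. Suppose that a group learner has complexity at most $T=(n/K)^{bK/8}$, and let $G$ be the output of its ideal run.

Choose the clocks and $\pi$ at random. Let $f$ be given by Theorem 3, with $f=f_0$ in the exceptional event. Label $N=1000l$ uniform points by $f^\pi$. Let $Y$ be the value of $G$ on the first $l$ positive points minus its value on the first $l$ negative points. If there are too few of either kind, put $Y=1$.

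With probability at least $2/3-0.01-1/n\ge0.65$, the ideal run is legal and $G$ is a successful group hypothesis. Hence $\mathbf EY\ge0.65\cdot0.8-0.35=0.17$.

Now replace the labels by independent coins of bias $g$. The functions $f$ and $f_0$ differ only on $R$, and any given point lies in $R$ with probability at most $\beta/4$. By Lemma 1(c) and (4), the labeled sample changes in variation distance by at most
$$N\beta/4+4N^2e^{-K/24}=o(1).$$
Since $G$ is independent of the labeled sample, $\mathbf EY$ changes by $o(1)$.

After the replacement, a shortage has probability at most $0.01$, and otherwise the groups are drawn from $(\nu^+)^l$ and $(\nu^-)^l$. By (9),
$$\sum_x\Big(\sqrt{\nu^+(x)}-\sqrt{\nu^-(x)}\Big)^2\le2\mu\big((2g-1)^2\big)\le\frac{4K^2}n.$$
This squared Hellinger distance is subadditive over products, and it bounds the squared variation distance. So the two group distributions are within $2K\sqrt{l/n}=0.02$ of each other. Thus $\mathbf EY\le0.03+o(1)$, a contradiction. □

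## 7 Concluding Remarks

For SQ algorithms, the mismatch that polynomial weak learning can tolerate is $\Theta(\log n)$. For unrestricted algorithms we have shown only that $c\log n$ is tolerable and that $\omega(\log n)$, up to $n/240$, is not. It would be interesting to derive hardness at $C\log n$ from a standard cryptographic assumption. It is also open whether the hard targets can be given polynomial-size circuits.

A further question is the number of examples needed when computation is free. Theorems 4 and 9 leave a gap between $2^{\Omega(K)}$ and $(n/K)^{O(K)}$.
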